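# Which Lags Can Be Discovered? Limits of Model-Free Inference for Time Series and Exact Knockoffs under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which hypotheses about the lag structure of a nonlinear time series can be tested when some input series have known dynamics and the responses do not. Under an aperiodicity condition, a lag graph can be tested only through the inputs that it makes ancestors of each response. Suppose the responses can be reproduced from those ancestors and shared randomness. Then no test has power above its level, even under geometric mixing and with arbitrarily large learning samples. For serially independent inputs, every other ergodic alternative is detectable, and we find the optimal exponential rate of evidence. In particular, once lagged responses are among the covariates, model-free selection of individual lags with false discovery rate (FDR) control is impossible. It remains possible to learn whether an input matters and how soon. For these questions we give knockoff procedures that control the FDR in finite samples under feedback, without subsampling, stationarity or mixing.

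*Running title*: Testable lags

*Key words*: Model-X knockoffs; Time series; Lag selection; FDR control; Hardness of testing; E-values; Bell inequalities

## 1 Introduction

An economist who regresses inflation on its own past and on the past of a hundred other series wants to know which series matter, and at which lags. The relationship may be nonlinear, so an error guarantee should not depend on a model for the response. For independent observations, model-X knockoffs [5] provide such a guarantee when the covariate distribution is known.

Chi, Fan, Ing and Lv [6] extended this approach to time series. Their time series knockoffs inference (TSKI) applies robust knockoffs [2] to subsamples and merges the results. Its FDR bound has two error terms. One is controlled by a subsampling gap that grows at least logarithmically with the sample size. The other measures the error in the covariate distribution.

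They point out that the second term is special in time series. When the covariates include lagged responses, their distribution already encodes the answer to the selection problem, so it has to be learned. This leaves a basic question open. Which lags can be discovered when nothing is known about the response?

We answer this question. Draw an arrow into each response from the variables on which a hypothesis allows it to depend. We show that the individual arrows have no testable content of their own. What matters is which inputs are joined to each response by a directed path.

- **Characterization.** An alternative that can be generated from these ancestors and one shared random variable is undetectable (Theorem 1). For serially independent inputs, evidence for any other ergodic alternative grows exponentially. The best rate is its Kullback–Leibler (KL) divergence from the undetectable laws (Theorem 2).
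- **Lag selection.** Among the hypotheses studied in [6], none that concerns a lagged variable is testable (Corollary 1). For response lags, the obstruction persists with Gaussian errors and smooth regression functions, and it applies to the linear simulation model of [6] (Theorem 3).
- **What can be done.** Delays, and the relevance of whole input series, admit exact FDR control using every observation (Theorem 4). Our knockoff e-values for delays attain the optimal rate (Theorem 5).

These results do not contradict the bound in [6]. They show that no way of learning the knockoff generator can make that bound uniformly small while retaining power for lagged variables. Lag selection needs assumptions on the response. All proofs are in the Supplementary Material.

### 1.1 Related work

Shah and Peters [17] proved that conditional independence is untestable from i.i.d. data. We borrow their device of hiding information in the digits of a continuous variable. A version with a confounding time series appears in [3].

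For lag hypotheses, the conditioning variables cannot be designed separately from the response. Each observation is a response once and a covariate many times, and one time-invariant kernel must generate all of them. The conclusion also differs, since some hypotheses survive. Recent tests [18] and lag selection methods [20] obtain asymptotic guarantees under conditions on the accuracy of fitted regressions. Our results explain why such conditions are needed.

The laws that appear in our characterization are the local hidden variable models of physics. Fritz [10] studied them on general graphs and observed that they depend only on ancestry. KL divergence from local models, and test martingales attaining it, are developed for Bell experiments in [21, 24]. What is new here is that a fully observed, stationary, mixing autoregression is statistically equivalent to such a model.

Our procedures adapt model-X betting [11, 16], e-value selection rules [22, 23], and randomization inference for sequentially assigned treatments [4, 15]. They also use the observation in [1] that knockoffs may be built for a law other than the true covariate law. The rate in Theorem 5 is a form of Sims causality [19], and its derivation uses the conservation law for directed information [14]. Theorem 3 uses the common factor identity of [13].

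### 1.2 Notation

Write $[m]=\{1,\dots,m\}$ and $Y_{a:b}=(Y_a,\dots,Y_b)$. TV denotes total variation distance, and $I(\cdot\,;\cdot\mid\cdot)$ denotes conditional mutual information. For a stationary law $P$, the mixing coefficient $\beta_P(h)$ is the TV distance between the joint law of the observations at times $\le0$ and $\ge h$ and the product of the two marginals. An *e-value* for a class of laws is a nonnegative statistic with mean at most one under each of them.

The *rounding* $[y]_r$ equals $2^{-r}\lfloor 2^ry\rfloor$ if $|y|<r$ and $0$ otherwise. It takes finitely many values and acts coordinatewise. To *dither* rounded responses is to add an independent uniform variable on $[0,2^{-r})$ to each coordinate.

## 2 Testable lag hypotheses

We observe $(H_t,Y_t)_{t=1}^n$. The *responses* $Y_t\in\mathbb R^k$ have unknown dynamics. The *inputs* $H_t\in\mathbb R^m$ form a stationary process $H$ with known law $\mu$. We allow $m=0$. The setting of [6] has $k=1$.

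### 2.1 Lag graphs and local laws

A *lag graph* $G$ consists of sets $A_i\subset[k]\times\{1,\dots,p\}$ and $B_i\subset[m]\times\{0,\dots,L\}$ for $i\in[k]$. The parents of $Y_{t,i}$ are the variables $Y_{t-l,i'}$ with $(i',l)\in A_i$ and $H_{t-l,j}$ with $(j,l)\in B_i$. The graph $G_{\rm full}$ contains all candidate parents. Let $H_{{\rm an}(t,i)}$ collect the inputs from which a directed path leads to $Y_{t,i}$.

**Definition 1.** The model $\mathcal M(G)$ consists of the stationary laws with $H\sim\mu$ that have two properties.

1. The inputs are exogenous: $Y_{\le t}$ is independent of $H_{>t}$ given $H_{\le t}$.
2. Given $H$ and $Y_{<t}$, the variables $Y_{t,i}$ are independent, with Lebesgue densities $g_i(\cdot\mid\text{parents of }Y_{t,i})$.

Let $\mathcal M_{C,\rho}(G)$ be the subset on which $\beta_P(2h)\le\beta_\mu(h)+C\rho^h$ for all $h\ge1$. Let $\mathcal M_*(G)$ be the union of these subsets over $C<\infty$ and $\rho<1$.

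Members of $\mathcal M_*(G)$ are geometrically $\beta$-mixing whenever the inputs are. For $k=1$, every candidate that is not a parent is null in the sense of [6, Definition 1]: it is independent of $Y_t$ given the other candidates.

**Condition 1.** There is $D\ge1$ such that $Y_{t-l,1}$ is an ancestor of $Y_{t,i}$ for all $i\in[k]$ and all $l\ge D$.

For $k=1$, this says that the set $A$ of response lags has greatest common divisor one. The ancestor lags of an input are then its parent lags plus the additive semigroup, including $0$, generated by $A$.

Alternatives come from the class $\mathcal Q$ of stationary laws with $H\sim\mu$ under which $Y_{1:N}$ has a conditional density given $H_{1:N}$ for every $N$. Let $Q_{N,r}$ be the law of $(H_{1:N},[Y_{1:N}]_r)$ under $Q$.

**Definition 2.** Let $\mathcal L_{N,r}$ be the TV closure of the laws of $(H_{1:N},[Y_{1:N}]_r)$ obtained from
$$Y_{t,i}=F_{t,i}\big(U,H_{{\rm an}(t,i)}\big),\qquad t\in[N],\ i\in[k],\tag{1}$$
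where the $F_{t,i}$ are measurable and $U$ is uniform and independent of $H$. We call $Q\in\mathcal Q$ *$G$-local* if $Q_{N,r}\in\mathcal L_{N,r}$ for all $N$ and $r$.

Representation (1) imposes no Markov property. It involves $G$ only through the input ancestors.

### 2.2 The characterization

**Theorem 1.** *Assume Condition 1 and let $Q\in\mathcal Q$ be $G$-local. For all $n$ and $K$, every function $\varphi\in[0,1]$ of $K$ independent trajectories of length $n$ satisfies*
$$\mathbb E_Q\varphi\le\sup_{P\in\mathcal M_*(G)}\mathbb E_P\varphi.\tag{2}$$

*Suppose further that $Q\in\mathcal M(G')$, where every input ancestor of a response in $G'$ is also its ancestor in $G$. Suppose also that the densities of $Q$ satisfy $g_i\ge\epsilon\nu$ for some $\epsilon>0$ and a fixed density $\nu$. Then (2) holds with $\mathcal M_{C,\rho}(G)$ in place of $\mathcal M_*(G)$, where $C$ and $\rho$ depend only on $(\epsilon,k,p,L,D)$.*

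Additional trajectories may serve as a learning sample. The second assertion shows that fixing the mixing constants before $n$ grows does not help. It covers autoregressions with a bounded mean function and Gaussian errors, as in [6, Example 4].

For the converse, define
$$\Delta(Q)=\sup_{N,r}\ \frac1N\inf_{P\in\mathcal L_{N,r}}{\rm KL}(Q_{N,r}\,\|\,P).$$
By Pinsker's inequality, $\Delta(Q)=0$ exactly when $Q$ is $G$-local.

**Theorem 2.** *Assume Condition 1, and let the vectors $H_t$ be i.i.d.*

*(a) For every $Q\in\mathcal Q$, every e-value $e_n$ for $\mathcal M_*(G)$ based on one trajectory of length $n$ satisfies*
$$\mathbb E_Q\log e_n\le n\Delta(Q)+\log(4n).$$

*(b) There is a single sequence of e-values $e_n$ for $\mathcal M(G)$ such that, under every ergodic $Q\in\mathcal Q$,*
$$\liminf_{n\to\infty}n^{-1}\log e_n\ge\Delta(Q)\quad\text{almost surely.}$$

Thus ergodic alternatives obey a dichotomy. If $Q$ is $G$-local, no level-$\alpha$ test has power above $\alpha$ at any sample size. Otherwise the test $1\{e_n\ge1/\alpha\}$ is valid at every sample size and has power tending to one.

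Part (a) also bounds the exponential rate of any valid p-value $\pi_n$, because $n^{-1}\pi_n^{1/n-1}$ is an e-value.

### 2.3 Consequences for variable selection

Call $Y_{t-l}$ and $H_{t-l,j}$ with $l\ge1$ the *lagged covariates*, and denote their set by $\Lambda$.

**Corollary 1.** *Let $k=1$, $p\ge3$, $L\ge1$ and $Q\in\mathcal M(G_{\rm full})$. Allow any number of independent trajectories.*

*(a) Fix a lagged covariate. If a test has level $\alpha$ under all laws in $\mathcal M_*(G_{\rm full})$ for which this covariate is null, then its power at $Q$ is at most $\alpha$.*

*(b) If a selection rule $\widehat S$ has FDR at most $\tau$ on $\mathcal M_*(G_{\rm full})$, then*
$$\mathbb E_Q\frac{\#(\widehat S\cap\Lambda)}{\#\widehat S\vee1}\le2\tau.$$
*In a pure autoregression, $Q(\widehat S\neq\emptyset)\le2\tau$.*

These bounds hold however strong the signals are. When $m=0$, every $Q\in\mathcal Q$ is local. Theorem 1 therefore also shows that Granger non-causality between two series with unknown dynamics is untestable.

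Locality is stronger than the statement that responses are unaffected by inputs that are not their ancestors.

**Example 1.** Let $k=m=1$, with i.i.d. fair bits $H_t$. Let $G$ have response lags $\{2,3\}$ and input lag $0$. The ancestor lags are $0,2,3,4,\dots$. Under $Q$, let $Y_t$ be $2a_t+b_t$ plus uniform noise on $[0,1)$, where $a_t$ is a fresh fair bit and $b_t=a_{t-1}\oplus H_{t-1}H_t$.

Every finite set of responses is independent of $H$ given its input ancestors. To see this, let $Y_t$ be its latest member. The only relevant input that can fail to be an ancestor is $H_{t-1}$. This happens only when $Y_{t-1}$ is outside the set, and then $a_{t-1}$ masks $b_t$.

Nevertheless $Q$ is not local. Under (1), given $U$ and $H_{\le t-2}$, the bit $a_{t-1}$ is a function of $H_{t-1}$ and $b_t$ is a function of $H_t$. The identity $a_{t-1}\oplus b_t=H_{t-1}H_t$ then has probability at most $3/4$ [7]. Under $Q$ it has probability one, so a Bell inequality refutes $G$.

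### 2.4 Gaussian errors and smooth regression functions

The null laws behind Theorem 1 have rough densities. The next result uses smooth ones. Let $k=1$, let $\mathsf B$ be the backshift operator, and let $Q$ be the stationary Gaussian ARX model
$$\phi(\mathsf B)Y_t=\theta(\mathsf B)^TH_t+\sigma\varepsilon_t.\tag{3}$$
Here $\phi(z)=1-\sum_{l\le p_0}\phi_lz^l$ has no zero in $|z|\le1$, and $\theta(z)=\sum_{l=0}^{L_0}\theta_lz^l$. The errors are i.i.d. $N(0,1)$ and independent of $H$.

Fix a lag $a$ with $c=\phi_a$ satisfying $0<|c|<1$. Assume $p\ge p_0+a$ and $L\ge L_0+a$. For $\zeta:\mathbb R^m\to\mathbb R$, let $P_\zeta$ be the stationary law of
$$(1+c\mathsf B^a)\phi(\mathsf B)Y_t=(1+c\mathsf B^a)\theta(\mathsf B)^TH_t+\sigma\sqrt{|c|}\,\{\zeta(H_t)+{\rm sgn}(c)\zeta(H_{t-a})\}+\sigma(1-|c|)\varepsilon_t.\tag{4}$$
The coefficient of $\mathsf B^a$ on the left is zero, so $Y_{t-a}$ is null under $P_\zeta$.

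**Theorem 3.** *Let the inputs be Gaussian, with ${\rm Var}(H_s-H_t)\succeq c_0I$ for some $c_0>0$ and all $s\ne t$. Let $\zeta$ be a centered Gaussian field with covariance $\exp\{-\|h-h'\|^2/(2\ell^2)\}$. A test based on $n$ observations that has level $\alpha$ under almost every $P_\zeta$ has power at most*
$$\alpha+Cn^2(1+c_0/\ell^2)^{-m/2}$$
*against (3), where $C$ depends only on $\phi$ and $a$.*

The field is smooth. The excess power vanishes as $\ell\to0$, and it also vanishes at the fixed bandwidth $\ell=1$ when $m/\log n\to\infty$. Model 2 of [6] has $(\phi_1,\phi_2)=(0.7,-0.35)$, $L_0=0$, $p=20$ and $L=4$. The theorem applies to both of its true lags.

## 3 Exact knockoffs inference under feedback

For a scalar response with lag one among its parents, the ancestor lags of an input form a half-line. All that can be tested is where the half-line starts. We now give procedures for this question in a larger model.

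### 3.1 Outline of the procedures

**Condition 2.** Condition on the presample values. Given $(H_{<t},Y_{<t})$, the input $H_t$ has a known density $q_t$ with respect to a $\sigma$-finite product measure. Given $(H_{\le t},Y_{<t})$, the response $Y_t$ has an arbitrary unknown density $g_t$.

The inputs may react to past responses. No stationarity, mixing or bound on memory is assumed, and $m$ may exceed $n$.

The *delay* $d_j$ is the smallest $l$ such that some $g_t$ depends on $H_{t-l,j}$. If there is no such $l$, then $d_j=\infty$.

The true law of $H_{1:n}$ depends on the unknown $g_t$. We use instead the *frozen law*, in which the responses are held at a path $y$:
$$q^y(h_{1:n})=\prod_{t=1}^nq_t(h_t\mid h_{<t},y_{<t}).$$
This is a known probability density for each $y$. It is Gaussian when the input dynamics are linear and Gaussian.

For $j\in[m]$ and $0\le l\le L$, define the *retimed inputs*
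$$X_t=(H_{t,-j},\,H_{t-l-1,j}),$$
where $H_{t,-j}$ omits coordinate $j$. Let $\kappa_t$ be the conditional law of $X_t$ given $X_{<t}$ under $q^Y$. It depends on the responses only through $Y_{<t}$.

**Algorithm 1 (delay knockoffs).**

1. For each $(j,l)$ and $t$, draw $R_t\ge1$ independent knockoffs $\widetilde X_t^{(1)},\dots,\widetilde X_t^{(R_t)}$ from $\kappa_t$. Fit a positive score function $f_t$ to $(X_{<t},Y_{<t})$ by any method.
2. Compute
$$e_{j,l}=\prod_{t=1}^n\frac{(R_t+1)f_t(X_t)}{f_t(X_t)+\sum_{u=1}^{R_t}f_t(\widetilde X_t^{(u)})}.\tag{5}$$
Products from countably many fitting methods may be averaged with fixed weights.
3. Let $\widehat s$ be the largest $s\in[m]$ for which at least $s$ series have $e_{j,L}\ge m/(\tau s)$. Let $\widehat S$ be the set of these series. If there is no such $s$, set $\widehat S=\emptyset$.
4. For $j\in\widehat S$, report "$d_j\le\widehat d_j$", where $\widehat d_j$ is the smallest $l$ with $\min_{l\le l'\le L}e_{j,l'}\ge m/(\tau\widehat s)$.

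If only the relevant series are wanted, the statistics need not be fitted sequentially.

**Algorithm 2 (series knockoffs).**

1. Choose kernels $\kappa^y$, measurable in $y$, such that $q^y(dh)\kappa^y(h,d\tilde h)$ is invariant under swapping any whole series $h_{1:n,j}$ with $\tilde h_{1:n,j}$. The sequential construction of [5], with series as coordinates, provides such kernels. Draw $\widetilde H\sim\kappa^Y(H,\cdot)$.
2. Compute any statistics $W_j(Y,H,\widetilde H)$ such that swapping series $j$ changes the sign of $W_j$ and leaves the other statistics unchanged.
3. Select $\{j:W_j\ge T\}$, where $T$ is the smallest nonzero value $t$ among the $|W_j|$ with $1+\#\{j:W_j\le-t\}\le\tau\,\#\{j:W_j\ge t\}$. Set $T=\infty$ if there is none.

### 3.2 FDR control

**Theorem 4.** *Under Condition 2, for all $n$ and $m$, Algorithm 1 satisfies*
$$\mathbb E\frac{\#\{j\in\widehat S:\widehat d_j<d_j\}}{\#\widehat S\vee1}\le\tau.$$
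*Algorithm 2 has FDR at most $\tau$ for the null hypotheses $d_j=\infty$.*

Lagged responses may be used freely as predictors. They need no knockoffs, and their distribution is never estimated.

## 4 Power analysis

Fix $j$ and $l<L$. Let $G_{j,l}$ be $G_{\rm full}$ without the lags $0,\dots,l$ of input $j$. Algorithm 1 is valid for responses with unbounded memory, so it might seem wasteful for the much smaller null $\mathcal M_*(G_{j,l})$. The next result shows that it loses nothing at the exponential scale.

**Theorem 5.** *Let $Q\in\mathcal M(G_{\rm full})$ be ergodic. Let the inputs be a finite-order Markov chain with a transition density, with a presample at least as long as the order. Put*
$$J=I(X_1;Y_{\le0}\mid X_{\le0}),\qquad J_0=I(H;Y_{\le0}\mid X_{\le0}),$$
*and assume $J_0<\infty$.*

*(a) If $R_t\to\infty$, there is a fixed countable mixture of scores, not depending on $Q$, for which $n^{-1}\log e_{j,l}\ge J-o_P(1)$ under $Q$.*

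*(b) Every e-value $e_n$ for $\mathcal M_*(G_{j,l})$ based on $n$ observations satisfies*
$$\mathbb E_Q\log e_n\le nJ+J_0+\log(3n).$$

For model (3) with i.i.d. standard Gaussian inputs and $l=d_j$, the rate is $J=\frac12\log(1+\theta_{l,j}^2/\sigma^2)$. This is the information carried by one independent regression observation, so there is no loss from serial dependence.

# Supplementary Material

Section A proves the results of the main text. It relies on two lemmas, which are stated and proved in Section B. We use two standard facts.

**(F1)** If $Y_{1:n}$ has a conditional density given $H_{1:n}$, then rounding and dithering the responses changes the joint law by $o(1)$ in TV as $r\to\infty$. This is the $L^1$ convergence of dyadic averages of a density.

**(F2)** With $f$ ranging over measurable functions bounded away from $0$ and $\infty$,
$${\rm KL}(Q\|P)=\sup_f\{\mathbb E_Q\log f-\log\mathbb E_Pf\}=\sup_f\{\mathbb E_Q\log f-\mathbb E_Pf+1\}.$$
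Simple functions on a generating algebra suffice; see [12].

## A Proofs of Theorems 1–5 and Corollary 1

### A.1 Proof of Theorem 1

Apply Lemma 2 to $P=Q_{N,r}$. By stationarity, every window law $P^{(a)}$ in that lemma is the dithered version of $Q_{n,r}$. The weights in (B.1) sum to
$$(1-\lambda)^{n-1}\{1-(1-\lambda)^{N-n+1}\}.$$
Choose $r$ large, then $\lambda$ small, then $N$ large. By (F1), we obtain a renewal scheme whose first $n$ observations are arbitrarily close in TV to those of $Q$. The same then holds for $K$ independent copies.

By Lemma 1, these copies are arbitrarily close to a mixture of $K$-trajectory laws from $\mathcal M_*(G)$. This proves (2).

For the second assertion, we may take $\epsilon<1$ and write $g_i=\epsilon\nu+(1-\epsilon)g_i'$. Generate each response using an independent coin with success probability $\epsilon$ and an independent uniform variable. On success, draw it from $\nu$; otherwise draw it from $g_i'$. Let $V_t$ collect these variables, and let $c_t$ indicate that all $k$ coins at time $t$ succeed.

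After $p$ consecutive times with $c_t=1$, the recursion no longer depends on earlier responses. Each later response is a function of the seeds from the start of this run and of its $G'$-ancestor inputs, going back at most $L$ further steps.

Hence $Q$ is itself the law of a renewal scheme with $\lambda=\epsilon^k$, $w=p$ and $W=p+L$. Lemma 1 gives the claim. ∎

### A.2 Proof of Theorem 2

*(a)* Let $f=1+\min(e_n,M)$, and let $f_r$ be its average over the dither, viewed as a function of the inputs and rounded responses. Lemma 2 gives $\mathbb E_Pf_r\le1+3n\le4n$ for every $P\in\mathcal L_{n,r}$. By (F2),
$$\mathbb E_{Q_{n,r}}\log f_r\le n\Delta(Q)+\log(4n).$$
By Jensen's inequality, the left side is at least the mean of $\log f$ under the dithered $Q_{n,r}$. Let $r\to\infty$ using (F1), and then let $M\to\infty$.

*(b)* Fix $N$ and $r$. Let $f$ be a function of $(H_{1:N},[Y_{1:N}]_r)$ that is bounded away from $0$ and $\infty$. Put $c_f=\sup_{P\in\mathcal L_{N,r}}\mathbb E_Pf$.

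Consider a law in $\mathcal M(G)$ and a block of $N$ consecutive times. Given everything before the block, its inputs have their unconditional law, by exogeneity and serial independence. Its responses can be generated recursively from their parents and independent uniform variables. This gives a representation (1). The conditional mean of $f/c_f$ on the block is therefore at most one.

For each offset $a\in\{0,\dots,N-1\}$, multiply $f/c_f$ over the complete blocks that start at $a+1,a+N+1,\dots$. Each product is an e-value, and so is their average $e_n^f$.

Every window of length $N$ occurs in exactly one product. Concavity of the logarithm and the ergodic theorem give, $Q$-almost surely,
$$\liminf_n n^{-1}\log e_n^f\ge N^{-1}(\mathbb E_Q\log f-\log c_f).$$

Next we optimize over $f$. All laws involved have densities bounded by one with respect to the product of the law of $H_{1:N}$ and counting measure on the finite grid. The set $\mathcal L_{N,r}$ is convex, because $U$ can select among representations. It is also closed, and hence weakly compact in $L^1$.

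The minimax theorem [9] permits exchanging $\sup_f$ and $\min_P$ for a function that is concave in $f$ and is continuous and convex in $P$ on a compact convex set. Using $\log x\le x-1$ and (F2),
$$\sup_f(\mathbb E_Q\log f-\log c_f)\ \ge\ \sup_f\min_{P}(\mathbb E_Q\log f-\mathbb E_Pf+1)\ =\ \min_P{\rm KL}(Q_{N,r}\|P).$$

For each grid value $y$, approximate $f(\cdot,y)$ in $L^1$ by rational-valued functions of rounded inputs, keeping common positive bounds. Since all densities are at most one, this approximates both $\mathbb E_Q\log f$ and $c_f$. A countable family of $f$ therefore suffices for all $N$, $r$ and $Q$.

Set $e_n=\sum_f\pi_fe_n^f$, with positive weights $\pi_f$ summing to one. This is an e-value, and its growth rate is at least that of each $e_n^f$. ∎

### A.3 Proof of Corollary 1

Let $G_1$ have response lag $1$, and lag $0$ of every input. Let $G_2$ have response lags $2,3$, and lags $0,1$ of every input. Both graphs satisfy Condition 1. In both, the input ancestors of $Y_t$ are all of $H_{\le t}$.

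By exogeneity, the law under $Q$ of $Y_t$ given $(Y_{1:t-1},H)$ depends on $H$ only through $H_{\le t}$. Successive quantile transforms give (1). Thus $Q$ is local for both graphs.

Under $\mathcal M_*(G_1)$, every member of $\Lambda\setminus\{Y_{t-1}\}$ is null. Under $\mathcal M_*(G_2)$, the covariate $Y_{t-1}$ is null. Part (a) now follows from (2).

For (b), apply (2) with $G_1$ to the fraction of $\widehat S$ that lies in $\Lambda\setminus\{Y_{t-1}\}$. Apply it with $G_2$ to the fraction that equals $Y_{t-1}$. Each has mean at most $\tau$ under $Q$, and we add the two bounds. ∎

### A.4 Proof of Theorem 3

For almost every $\zeta$, the variable $\zeta(H_0)$ has a finite second moment. The polynomial on the left of (4) has no zero in $|z|\le1$, so the stationary solution exists.

Condition on $H$ and average over $\zeta$. Then $Y_{1:n}$ is Gaussian, with the same mean as under (3).

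Suppose first that the variables $\zeta(H_t)$ were i.i.d. $N(0,1)$. The sum of the last two terms in (4) would have variance
$$\sigma^2\{2|c|+(1-|c|)^2\}=\sigma^2(1+c^2).$$
Its autocovariance would be $\sigma^2c$ at lag $a$ and zero at all other nonzero lags. It would thus have the law of $\sigma(1+c\mathsf B^a)\varepsilon_t$. After cancelling the common factor, $Y_{1:n}$ would have the conditional covariance $\Gamma$ of (3).

The actual covariance is therefore $\Gamma+\Xi$, where
$$\Xi_{st}=\sigma^2\sum_{u\ne v}w_{s-u}w_{t-v}\exp\{-\|H_u-H_v\|^2/(2\ell^2)\}.$$
Here $(w_u)$ are the absolutely summable coefficients of
$$\frac{\sqrt{|c|}\,(1+{\rm sgn}(c)z^a)}{(1+cz^a)\phi(z)}.$$

The mean of the exponential is $\det\{I+\ell^{-2}{\rm Var}(H_u-H_v)\}^{-1/2}$, which is at most $(1+c_0/\ell^2)^{-m/2}$. Also, $\Gamma\succeq\sigma^2I/\max_{|z|=1}|\phi(z)|^2$.

By [8, Theorem 1.1], two Gaussian laws with equal means and covariances $\Gamma$ and $\Gamma+\Xi$ are within TV distance $\frac32\|\Gamma^{-1/2}\Xi\Gamma^{-1/2}\|_F$. Bound $\|\Xi\|_F$ by $\sum_{s,t}|\Xi_{st}|$ and average over $H$. ∎

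### A.5 Proof of Theorem 4

*Algorithm 1.* Suppose $d_j>l$. The density of $(H_{1:t},Y_{1:t-1})$ is
$$\prod_{s\le t}q_s(h_s\mid h_{<s},y_{<s})\ \prod_{s<t}g_s(y_s\mid h_{\le s},y_{<s}).$$
The second product is a function of $(x_{<t},y_{<t})$, so it cancels when we condition on these variables. Hence $X_t$ has conditional law $\kappa_t$ given $(X_{<t},Y_{<t})$.

Earlier knockoffs are functions of these conditioning variables and independent noise. Conditioning on them as well, $X_t$ and its $R_t$ knockoffs are i.i.d., while $f_t$ and the earlier factors of (5) are fixed. The $t$th factor therefore has conditional mean one, and $\mathbb Ee_{j,l}=1$.

For $d_j\ge1$, put $l_j=\min(d_j-1,L)$. A false report on series $j$ implies $\widehat d_j\le l_j$, and hence $e_{j,l_j}\ge m/(\tau\widehat s)$. Since $\#\widehat S\ge\widehat s$, the false discovery proportion is at most $(\tau/m)\sum_{j:d_j\ge1}e_{j,l_j}$. Its mean is at most $\tau$.

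*Algorithm 2.* The joint law of $(H,\widetilde H,Y)$ is
$$\Big\{\prod_tg_t(y_t\mid h_{\le t},y_{<t})\Big\}\,q^y(dh)\,\kappa^y(h,d\tilde h)\,dy.$$
Swapping series with $d_j=\infty$ leaves the product in braces unchanged. For each $y$, it also preserves $q^y(dh)\kappa^y(h,d\tilde h)$.

Consequently, given all $|W_j|$ and the non-null signs, the signs of the nonzero null statistics are independent fair coins. This property implies FDR at most $\tau$ for the threshold in Step 3 [5, Theorem 3.4]. ∎

### A.6 Proof of Theorem 5

*(a)* Use the countable family of positive rational-valued functions $f$ of rounded finite windows of $(X_{\le t},Y_{<t})$. Set the score to one until the window is available.

By the Markov property, for all large $t$, $\kappa_t$ is the stationary conditional law of $X_t$ given its infinite past. For fixed $f$, the logarithm of the $t$th factor in (5) is
$$\log f(X_t)-\log\int f\,d\kappa_t+\text{error},\qquad\mathbb E|\text{error}|\le C_fR_t^{-1/2}.$$

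Let $\widetilde Q$ be the law of $(X_{\le1},Y_{\le0})$ when $X_1$ is redrawn from its conditional law given $X_{\le0}$. By the ergodic theorem and $\log x\le x-1$, the average log factor converges in probability to a limit that is at least
$$\mathbb E_Q\log f-\mathbb E_{\widetilde Q}f+1.$$
By (F2), the supremum over $f$ is ${\rm KL}(Q\|\widetilde Q)=J$. A mixture with positive weights attains this supremum.

*(b)* The graph $G_{j,l}$ satisfies Condition 1, and the input ancestors of each $Y_{t,i}$ are $X_{\le t}$.

Define $P^*$ by drawing $H\sim\mu$ and then drawing each $Y_t$ from its $Q$-conditional density given $(Y_{1:t-1},X_{\le t})$. This law has the form (1). Lemma 2, (F1) and truncation of $e_n$ give $\mathbb E_{P^*}e_n\le3n$. By (F2), truncation and the chain rule,
$$\mathbb E_Q\log e_n\le\log(3n)+\sum_{t=1}^nI(Y_t;H\mid Y_{1:t-1},X_{\le t}).$$

Put $a_t=I(Y_{1:t};H\mid X_{\le t})$ and $b_t=I(Y_{1:t};H\mid X_{\le t+1})$, with $b_0=0$. The $t$th summand equals $a_t-b_{t-1}$. By stationarity, $a_t\le J_0$ and
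$$a_t-b_t=I(Y_{1:t};X_{t+1}\mid X_{\le t})\le J.$$
The sum is therefore $a_n+\sum_{t<n}(a_t-b_t)\le J_0+nJ$. ∎

## B Two key lemmas

Let the *seeds* $\xi_t=(c_t,V_t)$ be i.i.d. and independent of $H$. Here $c_t\in\{0,1\}$, $\mathbb P(c_t=1)=\lambda>0$, and $V_t$ is a random vector. Fix integers $W\ge w\ge1$. A time $u$ is a *marker* if $c_{u-w+1}=\dots=c_u=1$. Let $s(t)$ be the last marker at or before $t$.

We call $(H,Y^*)$ a *renewal scheme* if its law belongs to $\mathcal Q$ and each $Y^*_{t,i}$ is a time-invariant function of the seeds and of its input ancestors with time index in $[s(t)-W,t]$.

### B.1 Lemma 1 and its proof

**Lemma 1.** *Assume Condition 1. For every renewal scheme and all $n$ and $K$, the law of $K$ independent trajectories of length $n$ is a TV limit of mixtures of the corresponding laws under members of $\mathcal M_{C,\rho}(G)$. The constants $C$ and $\rho$ depend only on $(\lambda,w,W,D)$.*

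*Proof.* The idea is to let each response pass on everything it has learned from its ancestors, in a code that the statistician does not know.

**Step 1: discretization.** Choose $r$ large as in (F1). Measurable functions with finitely many values can be approximated in probability by functions of finely rounded arguments. Apply this to $[Y^*_{t,i}]_r$ for each value of $t-s(t)$ below a large cutoff, and use the value $0$ above the cutoff.

This gives grid-valued variables $\bar Y_{t,i}$. They are time-invariant functions of the same coins $c_u$, and of roundings of the same $V_u$ and the same inputs. They equal $[Y^*_{t,i}]_r$ with probability arbitrarily close to one. It suffices to approximate the law of the dithered $\bar Y$. Below, stored seeds and inputs are always rounded.

**Step 2: passing lists along the graph.** Attach the seed $\xi_u$ to the node $Y_{u-D,1}$, and attach each input to its own node. Let $Z_{t,i}$ be the list of all items attached to $Y_{t,i}$ or to its ancestors at nodes of time at least $s(t)-W-D$. Record positions relative to $t$. These lists range over a countable set $\mathcal Z$.

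By Condition 1, $Z_{t,i}$ contains every seed $\xi_u$ with $s(t)-W\le u\le t$. It also contains the required input ancestors. Hence it determines $\bar Y_{t,i}$.

Now pool the lists of the response parents of $Y_{t,i}$, its input parents, and, if $i=1$, the new seed $\xi_{t+D}$. Every ancestor is either a parent or an ancestor of a response parent. Since $s(\cdot)$ is nondecreasing, the pool contains all of $Z_{t,i}$. Scanning its seeds backward from $t$ finds $s(t)$, after which older items can be discarded.

Thus $(Z_{t,i},\bar Y_{t,i})$ is a time-invariant function of the parents' lists, the input parents and the node's own seed.

**Step 3: hiding the lists.** Divide $[0,1)$ into $M+1$ equal slots. Give the first $M$ slots independent random colors from a distribution with full support on $\mathcal Z$. Divide the last, reserve, slot into intervals of positive length, one for each element of $\mathcal Z$.

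Fix a coloring $\chi$ and set
$$Y_{t,i}=\bar Y_{t,i}+2^{-r}\omega_{t,i}.$$
Here $\omega_{t,i}$ is drawn, with fresh randomness, uniformly from the slots of color $Z_{t,i}$. If there are none, it is drawn from the reserve interval of $Z_{t,i}$.

For this fixed $\chi$, the value $Y_{t,i}$ reveals $Z_{t,i}$. The seed $\xi_{t+D}$ is independent of $(H,Y_{<t})$ and is used at time $t$ only by $Y_{t,1}$. By Step 2, given $(H,Y_{<t})$, the responses at time $t$ are independent, with densities that depend only on their parents. Define these densities arbitrarily at parent values that cannot occur.

The process is stationary, and $Y_{\le t}$ is a function of $H_{\le t}$ and independent noise. Its law $P_\chi$ therefore belongs to $\mathcal M(G)$.

Now average over $\chi$, using the same coloring for all $K$ trajectories. Condition on the inputs and seeds, which determine the lists and are independent of $\chi$.

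As $M\to\infty$, the number of slots of each given color tends to infinity in probability. With probability tending to one, the $nkK$ observed responses use distinct slots and avoid the reserve. On that event, symmetry makes the slots uniform over all distinct tuples. This is also the conditional law of the slots of i.i.d. uniform variables, given the same event, whose probability likewise tends to one.

Hence the observed $\omega_{t,i}$ converge jointly in TV to i.i.d. uniform variables. Dominated convergence removes the conditioning. The mixture thus converges to the law of $K$ independent dithered copies of $\bar Y$.

**Step 4: mixing.** Under $P_\chi$, observations up to time $0$ are functions of the inputs and of the independent noise attached to nodes of time at most $0$.

If a marker falls in $[h+W+D,2h]$, the observations from time $2h$ onward are functions of the inputs and noise attached to nodes of time at least $h$. Whether such a marker exists is determined by the same noise. Therefore, for $h\ge W+D$,
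$$\beta_{P_\chi}(2h)\le\beta_\mu(h)+2(1-\lambda^w)^{\lfloor(h-W-D)/w\rfloor}.$$
This bound does not depend on $n$, $K$, the discretization or $\chi$. ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** *Let $P\in\mathcal L_{N,r}$, $n\le N$, $\lambda\in(0,1]$ and $\eta>0$. Let $P^{(a)}$ be the law of observations $a+1,\dots,a+n$ under the dithered version of $P$. There is a renewal scheme whose first $n$ observations satisfy, for every function $\varphi\in[0,1]$,*
$$\mathbb E\varphi\ge\sum_{a=0}^{N-n}\lambda(1-\lambda)^{a+n-1}\,\mathbb E_{P^{(a)}}\varphi-\eta.\tag{B.1}$$

*Consequently, under Condition 1, every e-value for $\mathcal M_*(G)$ based on $n$ observations has mean at most $3n$ under the dithered version of any $P\in\mathcal L_{n,r}$.*

*Proof.* Up to TV error $\eta$, we may assume that $P$ has the form (1), with grid-valued $F_{t,i}$ that use no input before time $1-W$, for some finite $W\ge1$. This follows from the definition of $\mathcal L_{N,r}$ and martingale convergence.

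Take $w=1$. Let $V_t$ be independent of $c_t$ and consist of a copy $U_t$ of $U$ and independent dither variables. At each marker, restart the representation. That is, when $t-s(t)<N$, let $Y^*_{t,i}$ be the dithered value of
$$F_{t-s(t)+1,\,i}\big(U_{s(t)},H_{{\rm an}(t,i)}\big),$$
with input times shifted so that $s(t)$ becomes time $1$. When $t-s(t)\ge N$, dither the value $0$. This is a renewal scheme.

The event $\{s(n)=1-a\}$ has probability $\lambda(1-\lambda)^{a+n-1}$. It is independent of the inputs and of the $V_t$. On this event, by stationarity of $H$, the first $n$ observations have law $P^{(a)}$. Summing over $a$ proves (B.1).

For the last assertion, take $N=n$ and $\lambda=1/n$, so that $\lambda(1-\lambda)^{n-1}\ge1/(3n)$. By Lemma 1, a truncated e-value $\min(e_n,M)$ has mean at most one under every renewal scheme. Apply (B.1) to $\min(e_n,M)/M$, let $\eta\to0$, and then let $M\to\infty$. ∎
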